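\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{non-theorem}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\co}{{\mathrm{co}}}
\newcommand{\HS}{{\mathrm{F}}}
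\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sr}{\mathbf{sr}}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Restricted Eigenvalue from Stable Rank:\\ A Short Proof with Linear Dependence on the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear model has many more features ($d$) than observations ($n$), error bounds for the Lasso are usually derived from the Restricted Eigenvalue (RE) condition on the design matrix. Kasiviswanathan and Rudelson proved that this condition holds with high probability for $X\Phi^\top\Phi$, where $\Phi$ is an $m\times d$ subgaussian matrix and $X$ is any fixed $n \times d$ matrix of stable rank at least $2m$. At sparsity $k$, their theorem requires $m\gtrsim k^2\log d$. We give a short proof of the full theorem. It consists of the Hanson-Wright inequality for one sparse vector at a time, a union bound over a finite set of integer vectors, and the computation of one expectation, as in Maurey's empirical method. The same proof shows that $m\gtrsim k\log(3d/k)$ is enough, which is the optimal order, and it improves the resulting RE parameter by a factor of $k$.
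\end{abstract}

\section{Introduction}\label{sec:intro}
In high-dimensional regression, one has to estimate a vector $\theta^\star\in\R^d$ from $n\ll d$ noisy linear observations,
\begin{equation}\label{eqn:linear}
\by=M\theta^\star+\bw .
\end{equation}
The design matrix $M\in\R^{n\times d}$ has a large kernel, so some structure is needed, and the usual assumption is that $\theta^\star$ has at most $k$ non-zero coordinates. The Lasso~\citep{tibshirani1996} then gives an accurate estimate, provided that $M$ does not shrink too much any vector with a fixed fraction of its $\ell_1$-norm on $k$ coordinates. This is the {\em restricted eigenvalue} (RE) condition of~\citet{bickel2009}.

\citet{KR18} found a way to produce such designs from a deterministic matrix $X$ that need not satisfy any RE condition. They showed that $Z=X\Phi^\top\Phi$, with $\Phi\in\R^{m\times d}$ subgaussian, satisfies the condition with high probability once $m\gtrsim k^2\log d$ and the {\em stable rank} $\sr(X)=\norm{X}_\HS^2/\norm{X}^2$ is at least $2m$. The difficulty is that $\Phi$ occurs twice in $Z$, so that neither the rows nor the columns of $Z$ are independent. In this paper we reprove their theorem by a much shorter argument, which also gives more.

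\begin{non-theorem}[See Theorems~\ref{thm:KR} and~\ref{thm:main}, Corollary~\ref{cor:RE}]
Suppose that $\sr(X)\ge m\gtrsim k\log(3d/k)$, and that the entries of $\sqrt m\,\Phi$ are independent centered subgaussians of variance one. With high probability,
\[
\frac{\norm{X\Phi^\top\Phi\theta}^2}{n}\ \ge\ \frac{\norm{X}_\HS^2}{4nm}\,\norm{\theta}^2
\]
for all $\theta \in \R^d$ that carry at least a quarter of their $\ell_1$-norm on some $k$ coordinates.
\end{non-theorem}

\noindent\textbf{Some Key Features of this Proof.} The proof of~\citet{KR18} splits a vector into a sparse part and a tail, and estimates the interaction between the two. This takes spectral and Frobenius norm bounds for several random matrix products, a deviation inequality for a form of degree four in $\Phi$, three successive decoupling projections, and an $\varepsilon$-net. We never estimate this interaction. We only bound $\norm{Z\bu}$ for fixed sparse vectors $\bu$, where one projection makes the two occurrences of $\Phi$ independent. An exact averaging identity then passes from finitely many such $\bu$ to all the required vectors. In particular, we need no bound on the spectral or Frobenius norm of any random matrix. The only results used without proof are the Hanson-Wright inequality and the fact that sums of independent subgaussian variables are subgaussian.

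\smallskip
\noindent\textbf{Application to Sparse Linear Regression.} For the model~\eqref{eqn:linear} with $M=Z$ and subgaussian noise of level $\sigma$, the improved RE parameter gives a Lasso error of order $\sigma\sqrt{mk\log d}/\norm{X}_\HS$ (see Proposition~\ref{prop:lasso}).

\subsection{Related Work}\label{sec:related}
\noindent\textbf{Restricted Eigenvalue Bound.} \citet{raskutti2010} and~\citet{rudelson2013} established the RE condition for Gaussian and subgaussian designs with independent rows, assuming that the covariance satisfies it. The closest work to ours is that of~\citet{KR18}. Besides the theorem itself, we take from them the idea of projecting out a few columns of $X$ to gain independence, and then applying the Hanson-Wright inequality conditionally. We know of no other proof of their theorem in the literature.

Later, \citet{KR19} studied restricted isometry for the product of a fixed matrix and a single random matrix. Their results imply that $X\Phi^\top$ is nearly a multiple of an isometry when $\sr(X)\ge Cm$, where $C$ is large and depends on the subgaussian norm. In this smaller range, one could obtain linear dependence on $k$ by combining that fact with the RE condition for $\Phi$ alone. Such an argument rests on two separate uniform estimates, and it does not reach $m=\sr(X)/2$.

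\smallskip
\noindent\textbf{Maurey's Empirical Method.} Replacing a point of the $\ell_1$-ball by an average of randomly sampled vertices is an idea of Maurey (see~\citealp{pisier1981}), and counting the possible averages is a classical way to bound entropy~\citep{carl1985}. The method was applied to the RE condition by~\citet{rudelson2013}. The identity~\eqref{eqn:maurey} below is the computation behind the {\em transfer principle} of~\citet{oliveira2013}; see also~\citet[Lemma~2.7]{lecue2017}. That principle assumes a lower bound on all sparse vectors. Its proof evaluates the bound at only finitely many of them, and we take the union bound directly over these.

\subsection{Preliminaries}
\noindent\textbf{Notation.} We write $[d]=\{1,\dots,d\}$, and $T^\co=[d]\setminus T$ for $T\subseteq[d]$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_\HS$ for the Frobenius norm. Keeping only the coordinates of $\bz$, or the columns of $M$, indexed by $T$ gives $\bz_T$, or $M_T$. The standard basis of $\R^d$ is $\be_1,\dots,\be_d$, the $m \times m$ identity is $\mathbb I_m$, and logarithms are natural.

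\smallskip
\noindent\textbf{Subgaussian Random Variables.} Let $\norm{x}_{\psi_2}=\inf\{t>0:\E[\exp(x^2/t^2)]\le2\}$. There is an absolute constant $C_0$ such that independent centered variables $x_i$ and any fixed vector $\ba$ satisfy
\begin{equation}\label{eqn:sum}
\Big\|\sum_i a_ix_i\Big\|_{\psi_2}\le C_0\norm{\ba}\max_i\norm{x_i}_{\psi_2};
\end{equation}
see~\citet[Lemma~5.9]{vershynin2012}. We call a random vector or matrix {\em $K$-standard} if its entries are independent, with mean $0$, variance $1$, and $\psi_2$-norm at most $K$. The entries need not be identically distributed.

\section{Restricted Eigenvalue from Stable Rank}\label{sec:RE}
In this section, $X \neq 0$ is a fixed $n\times d$ matrix, $\Psi$ is a $K$-standard $m\times d$ matrix, and
\[
\Phi=\Psi/\sqrt m,\qquad Z=X\Phi^\top\Phi .
\]
The positive constants $c,c_0,c_1$ depend only on $K$.

\begin{definition}[Restricted Eigenvalue]\label{def:RE}
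For $M\in\R^{n\times d}$, $1\le k<d$ and $\alpha>0$, set
\[
\RE(M,k,\alpha)=\inf\left\{\frac{\norm{M\bz}}{\norm{\bz_J}}\ :\ J\subset[d],\ |J|=k,\ \bz\in\R^d\setminus\{0\},\ \norm{\bz_{J^\co}}_1\le\alpha\norm{\bz_J}_1\right\}.
\]
\end{definition}
By the Cauchy-Schwarz inequality, each $\bz$ in this infimum satisfies
\begin{equation}\label{eqn:cone}
\norm{\bz}_1\le(1+\alpha)\sqrt k\,\norm{\bz}.
\end{equation}
This is the only property of these vectors that we use. Here is the theorem to be proved.

\begin{theorem}[{\citealp[Theorem~2.1]{KR18}}]\label{thm:KR}
Suppose that $m\le n\le d$ and $2\le m\le\sr(X)/2$. If $k\in\N$, $\alpha>0$ and $\beta\in(0,1)$ obey
\[
1\le\alpha\sqrt k\le\sqrt{\frac{cm}{k\log d+\log(2/\beta)}},
\]
then $\Pr\big[\RE(Z,k,\alpha)\ge\norm{X}_\HS/(32\sqrt m)\big]\ge1-\beta$.
\end{theorem}

We obtain it as a special case of the next theorem.

\begin{theorem}\label{thm:main}
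Suppose that $m\le\sr(X)$, and that an integer $1\le k<d$ and numbers $\alpha>0$, $\beta\in(0,1)$ obey
\begin{equation}\label{eqn:size}
(1+\alpha)^2k\log(3d/k)+\log(2/\beta)\le c_1m .
\end{equation}
Then, with probability at least $1-\beta$, every column of $Z$ has norm at most $5\norm{X}_\HS/(2\sqrt m)$, and
\[
\norm{Z\bz}\ge\frac{\norm{X}_\HS}{2\sqrt m}\,\norm{\bz}\qquad\text{for all $\bz\in\R^d$ satisfying~\eqref{eqn:cone}.}
\]
\end{theorem}

\begin{remark}
\citet{KR18} attribute the requirement $m\gtrsim k^2$ to the presence of $\Phi^\top\Phi$ in the model. Theorem~\ref{thm:main} removes this requirement, and for fixed $\alpha\ge1$ its dependence on $k$ and $d$ cannot be improved. Indeed, let $k$ be even and $m<d$. If $\RE(Z,k,\alpha)>0$, then $\norm{\bz_J}_1<\norm{\bz_{J^\co}}_1$ whenever $\bz\in\ker\Phi\setminus\{0\}$ and $|J|\le k$. By~\citet[Lemmas~2.2 and~2.4]{foucart2010}, any $m\times d$ matrix $\Phi$ with this property has $m\ge\frac{k}{2\log9}\log\frac{d}{2k}$.
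\end{remark}

For the Lasso, the relevant sets are $\mathbb C(S)=\{\theta\in\R^d:\norm{\theta_{S^\co}}_1\le3\norm{\theta_S}_1\}$, which correspond to $\alpha=3$.

\begin{corollary}\label{cor:RE}
Under the hypotheses of Theorem~\ref{thm:main} with $\alpha=3$, with probability at least $1-\beta$,
\[
\inf_{|S|=k,\ \theta\in\mathbb C(S)\setminus\{0\}}\frac{\norm{Z\theta}^2}{n\norm{\theta}^2}\ \ge\ \frac{\norm{X}_\HS^2}{4nm}.
\]
\end{corollary}
The corresponding bound of~\citet[Corollary~2.3]{KR18} is $\norm{X}_\HS^2/(1024\,nmk)$.

\smallskip
\noindent\textbf{Idea of the Proof.} If $\bu$ is supported on a small set $T$, then $\Psi\bu$ involves only the columns of $\Psi$ in $T$. Once the columns of $X_T$ are projected out, $X\Psi^\top$ involves only the other columns of $\Psi$. So $\norm{Z\bu}$ can be bounded below one factor at a time, with failure probability exponentially small in $m$. This is small enough to cover every sum of $N\approx(1+\alpha)^2k$ signed basis vectors. Given $\bz$, we choose the $N$ summands at random with mean $\bz/\norm{\bz}_1$, and average the squared lower bound. The $N(N-1)$ cross terms reproduce the bound for $\bz$ itself, and the $N$ diagonal terms involve only the column norms of $Z$.

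\subsection{Proof of Theorems~\ref{thm:KR} and~\ref{thm:main}}
Section~\ref{sec:HW} records the one concentration estimate that we need, Section~\ref{sec:fixed} applies it to a fixed sparse vector, and Section~\ref{sec:finish} carries out the averaging. Both theorems are invariant under scaling of $X$, and both have $m\le\sr(X)$. We therefore assume throughout the proof that
\begin{equation}\label{eqn:normal}
\norm{X}_\HS^2=m\qquad\text{and}\qquad\norm{X}\le1 .
\end{equation}

\subsubsection{Hanson-Wright Preliminaries}\label{sec:HW}
\begin{theorem}[{Hanson-Wright Inequality, \citealp[Theorem~1.1]{RV13}}]\label{thm:HW}
There is an absolute constant $\kappa>0$ with the following property. If $\bg$ has independent centered coordinates of $\psi_2$-norm at most $L$, then for each fixed square matrix $A$ and each $t>0$,
\[
\Pr\Big[\big|\bg^\top A\bg-\E[\bg^\top A\bg]\big|>t\Big]\le2\exp\left(-\kappa\min\left(\frac{t^2}{L^4\norm{A}_\HS^2},\frac{t}{L^2\norm{A}}\right)\right).
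\]
\end{theorem}

\begin{corollary}\label{cor:HW}
Let $G$ be a $K$-standard matrix of any size. Fix a vector $\ba$ and a matrix $B$ of matching sizes, with $\norm{B}\le1$ and $\norm{B}_\HS^2\le m$. With probability at least $1-2e^{-c_0m}$,
\[
\Big(\norm{B}_\HS^2-\frac m4\Big)\norm{\ba}^2\le\norm{BG\ba}^2\le\Big(\norm{B}_\HS^2+\frac m4\Big)\norm{\ba}^2 .
\]
\end{corollary}
\begin{proof}
We may assume $\norm{\ba}=1$. Different coordinates of $\bg=G\ba$ come from different rows of $G$, so $\bg$ is $C_0K$-standard by~\eqref{eqn:sum}. The matrix $A=B^\top B$ has $\norm{A}\le1$, $\norm{A}_\HS^2\le \norm{B}^2\norm{B}_\HS^2\le m$ and $\E[\bg^\top A\bg]=\norm{B}_\HS^2$. Apply Theorem~\ref{thm:HW} with $t=m/4$.
\end{proof}

\subsubsection{Bounds for a Fixed Vector}\label{sec:fixed}
\begin{lemma}\label{lem:fixed}
Assume~\eqref{eqn:normal} and fix $\bu\in\R^d$.
\begin{itemize}
\item[(a)] If $|\supp(\bu)|\le m/4$, then $\norm{Z\bu}^2\ge\frac38\norm{\bu}^2$ with probability at least $1-4e^{-c_0m}$.
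\item[(b)] If $\bu=\be_j$, then $\norm{Z\bu}\le\frac52$ with probability at least $1-4e^{-c_0m}$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\norm{\bu}=1$. Put $T=\supp(\bu)$ and $\bv=\Psi\bu$. By Corollary~\ref{cor:HW} with $B=\mathbb I_m$, outside an event of probability $2e^{-c_0m}$ we have $\frac34m\le\norm{\bv}^2\le\frac54m$. Write
\begin{equation}\label{eqn:split}
mZ\bu=X\Psi^\top\bv=X_T(\Psi_T)^\top\bv+X_{T^\co}G\bv,\qquad\text{where } G=(\Psi_{T^\co})^\top .
\end{equation}
The vector $\bv$ is a function of $\Psi_T$, so it is independent of $G$. In each part, we condition on $\bv$ and apply Corollary~\ref{cor:HW} to $G$ with $\ba=\bv$. This adds $2e^{-c_0m}$ to the failure probability.

(a) Let $Q$ be the orthogonal projection in $\R^n$ whose kernel is the column span of $X_T$, and take $B=QX_{T^\co}$. Then $\norm{B}\le1$ and $\norm{B}_\HS^2\le m$. The matrix $(\mathbb I_n-Q)X$ has rank at most $|T|$ and norm at most $1$, so
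\[
\norm{B}_\HS^2=\norm{QX}_\HS^2=m-\norm{(\mathbb I_n-Q)X}_\HS^2\ge m-|T|\ge\tfrac34m .
\]
Since $Q$ annihilates the first summand in~\eqref{eqn:split},
\[
m^2\norm{Z\bu}^2\ge\norm{BG\bv}^2\ge\tfrac12m\norm{\bv}^2\ge\tfrac38m^2 .
\]

(b) Now $\Psi_T=\bv$, so the first summand in~\eqref{eqn:split} is $\norm{\bv}^2X\be_j$. Taking $B=X_{T^\co}$, we get
\[
m\norm{Z\be_j}\le\norm{\bv}^2+\norm{BG\bv}\le\norm{\bv}^2+\sqrt{5m/4}\,\norm{\bv}\le\tfrac52m. \qedhere
\]
\end{proof}

\subsubsection{Finishing the Proof: Averaging Argument}\label{sec:finish}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $c_1=\min(c_0/50,1/200)$, and put $s=(1+\alpha)^2k$ and $N=\lceil48s\rceil+1$. By~\eqref{eqn:size}, $N\le50s\le m/4$. Let $U$ be the set of all sums of $N$ vectors from $\{\pm\be_1,\dots,\pm\be_d\}$, with repetitions allowed. Each of them has at most $m/4$ non-zero coordinates. Counting multisets, and using $N\ge48k$ and $k<d$, we have
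\[
d\le|U|\le\binom{2d+N-1}{N}\le\Big(e+\frac{2ed}{N}\Big)^N\le\Big(\frac{3d}{k}\Big)^{50s}.
\]
Apply Lemma~\ref{lem:fixed}(a) to each $\bu\in U$ and Lemma~\ref{lem:fixed}(b) to each $\be_j$. By~\eqref{eqn:size}, the probability that any of these bounds fails is at most
\[
8\,(3d/k)^{50s}e^{-c_0m}\le8\,(\beta/2)^{50}\le\beta .
\]
Fix a $\Psi$ for which none fails. The claim about the columns then holds, and $H=Z^\top Z-\frac38\mathbb I_d$ satisfies
\[
\bu^\top H\bu\ge0\quad\text{for all }\bu\in U,\qquad H_{jj}\le\tfrac{25}{4}-\tfrac38<6\quad\text{for all }j\in[d].
\]

Let $\bz\ne0$ satisfy~\eqref{eqn:cone}. Scale it so that $\norm{\bz}_1=1$, and hence $\norm{\bz}^2\ge1/s$. Let $\br_1,\dots,\br_N$ be independent random vectors, each equal to $\mathrm{sign}(z_j)\be_j$ with probability $|z_j|$, so that $\E[\br_i]=\bz$. Their sum always lies in $U$. Taking the expectation over the $\br_i$ only,
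\begin{equation}\label{eqn:maurey}
0\le\E\Big[\Big(\sum_{i=1}^N\br_i\Big)^{\!\top}H\Big(\sum_{i=1}^N\br_i\Big)\Big]=N(N-1)\,\bz^\top H\bz+N\sum_{j=1}^d|z_j|H_{jj}.
\end{equation}
It follows that
\[
\norm{Z\bz}^2-\tfrac38\norm{\bz}^2=\bz^\top H\bz\ge-\frac{6}{N-1}\ge-\frac1{8s}\ge-\tfrac18\norm{\bz}^2 .
\]
Thus $\norm{Z\bz}\ge\norm{\bz}/2$, which is the required bound under~\eqref{eqn:normal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:KR}}]
Take $c=c_1/8$. We have $d\ge\sr(X)\ge2m\ge4$, so $\log(3d/k)\le2\log d$ and $k\le k\log d\le cm<d$. From $\alpha\sqrt k\ge1$ we get $1+\alpha\le2\alpha\sqrt k$. Hence the left-hand side of~\eqref{eqn:size} is at most
\[
8\alpha^2k\,\big(k\log d+\log(2/\beta)\big)\le8cm=c_1m .
\]
Theorem~\ref{thm:main} applies. Since $\norm{\bz}\ge\norm{\bz_J}$, it gives $\RE(Z,k,\alpha)\ge\norm{X}_\HS/(2\sqrt m)$ with probability at least $1-\beta$.
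\end{proof}

\section{Application to Sparse Linear Regression}
We now insert Theorem~\ref{thm:main} into the standard Lasso analysis of~\citet{bickel2009}. The bound of~\citet[Proposition~3.1]{KR18} for the same model has $k^{3/2}$ where the one below has $\sqrt{k\log(2d/\beta)}$. We no longer assume~\eqref{eqn:normal}.

\begin{proposition}\label{prop:lasso}
Assume the hypotheses of Theorem~\ref{thm:main} with $\alpha=3$. Let $\by=Z\theta^\star+\bw$, where $|\supp(\theta^\star)|\le k$, and $\bw$ is independent of $\Psi$ and has independent centered coordinates of $\psi_2$-norm at most $\sigma>0$. Set $\lambda=10C_0\sigma\norm{X}_\HS\sqrt{\log(2d/\beta)}/(n\sqrt m)$. With probability at least $1-2\beta$, every minimizer $\hat\theta$ of $\frac1n\norm{\by-Z\theta}^2+\lambda\norm{\theta}_1$ over $\R^d$ satisfies
\[
\norm{\hat\theta-\theta^\star}\le\frac{60C_0\,\sigma\sqrt{mk\log(2d/\beta)}}{\norm{X}_\HS}.
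\]
\end{proposition}
\begin{proof}
Condition on a $\Psi$ for which the conclusions of Theorem~\ref{thm:main} hold. By~\eqref{eqn:sum} and the column bound, each coordinate of $Z^\top\bw$ has $\psi_2$-norm at most $5C_0\sigma\norm{X}_\HS/(2\sqrt m)$. Markov's inequality and a union bound give $\norm{Z^\top\bw}_\infty\le n\lambda/4$ with probability at least $1-\beta$. Put $\bh=\hat\theta-\theta^\star$, and choose $S\supseteq\supp(\theta^\star)$ with $|S|=k$. Comparing the objective at $\hat\theta$ and at $\theta^\star$ yields
\[
\frac1n\norm{Z\bh}^2\le\frac2n\bw^\top Z\bh+\lambda\big(\norm{\bh_S}_1-\norm{\bh_{S^\co}}_1\big)\le\frac\lambda2\big(3\norm{\bh_S}_1-\norm{\bh_{S^\co}}_1\big).
\]
So $\bh\in\mathbb C(S)$, and therefore $\norm{X}_\HS^2\norm{\bh}^2/(4nm)\le\frac32\lambda\sqrt k\,\norm{\bh}$. Substituting the value of $\lambda$ finishes the proof.
\end{proof}

\begin{thebibliography}{13}

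\bibitem[Bickel et~al.(2009)]{bickel2009}
Peter~J. Bickel, Ya'acov Ritov, and Alexandre~B. Tsybakov.
\newblock Simultaneous analysis of Lasso and Dantzig selector.
\newblock \emph{The Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem[Carl(1985)]{carl1985}
Bernd Carl.
\newblock Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces.
\newblock \emph{Annales de l'Institut Fourier}, 35(3):79--118, 1985.

\bibitem[Foucart et~al.(2010)]{foucart2010}
Simon Foucart, Alain Pajor, Holger Rauhut, and Tino Ullrich.
\newblock The Gelfand widths of $\ell_p$-balls for $0<p\le1$.
\newblock \emph{Journal of Complexity}, 26(6):629--640, 2010. Numbering as in arXiv:1002.0672.

\bibitem[Kasiviswanathan and Rudelson(2018)]{KR18}
Shiva~Prasad Kasiviswanathan and Mark Rudelson.
\newblock Restricted eigenvalue from stable rank with applications to sparse linear regression.
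\newblock In \emph{Proceedings of the 31st Conference on Learning Theory}, PMLR 75, 2018. Numbering as in arXiv:1707.08092.

\bibitem[Kasiviswanathan and Rudelson(2019)]{KR19}
Shiva~Prasad Kasiviswanathan and Mark Rudelson.
\newblock Restricted isometry property under high correlations.
\newblock arXiv:1904.05510, 2019.

\bibitem[Lecu{\'e} and Mendelson(2017)]{lecue2017}
Guillaume Lecu{\'e} and Shahar Mendelson.
\newblock Sparse recovery under weak moment assumptions.
\newblock \emph{Journal of the European Mathematical Society}, 19(3):881--904, 2017. Numbering as in arXiv:1401.2188.

\bibitem[Oliveira(2013)]{oliveira2013}
Roberto~Imbuzeiro Oliveira.
\newblock The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
\newblock arXiv:1312.2903, 2013.

\bibitem[Pisier(1981)]{pisier1981}
Gilles Pisier.
\newblock Remarques sur un r{\'e}sultat non publi{\'e} de B.~Maurey.
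\newblock \emph{S{\'e}minaire d'Analyse Fonctionnelle 1980--1981}, expos{\'e}~5. {\'E}cole Polytechnique, 1981.

\bibitem[Raskutti et~al.(2010)]{raskutti2010}
Garvesh Raskutti, Martin~J. Wainwright, and Bin Yu.
\newblock Restricted eigenvalue properties for correlated Gaussian designs.
\newblock \emph{Journal of Machine Learning Research}, 11:2241--2259, 2010.

\bibitem[Rudelson and Vershynin(2013)]{RV13}
Mark Rudelson and Roman Vershynin.
\newblock Hanson-Wright inequality and sub-gaussian concentration.
\newblock \emph{Electronic Communications in Probability}, 18, 2013. arXiv:1306.2872.

\bibitem[Rudelson and Zhou(2013)]{rudelson2013}
Mark Rudelson and Shuheng Zhou.
\newblock Reconstruction from anisotropic random measurements.
\newblock \emph{IEEE Transactions on Information Theory}, 59(6):3434--3447, 2013.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Robert Tibshirani.
\newblock Regression shrinkage and selection via the lasso.
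\newblock \emph{Journal of the Royal Statistical Society, Series B}, 58(1):267--288, 1996.

\bibitem[Vershynin(2012)]{vershynin2012}
Roman Vershynin.
\newblock Introduction to the non-asymptotic analysis of random matrices.
\newblock In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}

\end{document}
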